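# Total-variation-diminishing Runge-Kutta methods of arbitrary order for upwind schemes with a monotone flux

Claude

*Autonomous unpublished manuscript*

**Abstract**

The subject of this paper is Runge-Kutta time stepping for upwind semi-discretizations of a scalar conservation law, in one space dimension, with periodic boundary conditions and a nondecreasing Lipschitz flux. The usual guarantee of the total-variation-diminishing (TVD) property is Kraaijevanger's coefficient, which was optimized by Ferracina & Spijker (2005). This coefficient vanishes for the classical fourth order method, and for all explicit and singly-diagonally-implicit (SDIRK) methods of order above four. It is at most $2s$ for $s$-stage methods of order at least two.

We examine which of these limitations belong to the conservation law itself. For first order upwinding, we prove that the classical fourth order method is TVD, for every such flux, under exactly the stepsize condition of the forward Euler method. Next, we construct explicit and SDIRK methods of arbitrary order, with many stages, which are TVD at a positive Courant number independent of the flux. They use no downwinding, and they also apply to flux-limited schemes whose limiter has a prescribed upper bound less than 2. Finally, we show that the bound $2s$ does persist for methods of order at least two with nonnegative coefficients: beyond it, one fixed flux makes the total variation increase, for suitable data, in the upwind scheme and in Koren's scheme.

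**Key words:** conservation law, total-variation-diminishing (TVD), strong-stability-preserving (SSP), order barrier, singly-diagonally-implicit Runge-Kutta method (SDIRK).

## 1 Introduction.

### 1.1 Upwind schemes with a monotone flux.

We consider the conservation law

$$\frac{\partial}{\partial t}u(x,t)+\frac{\partial}{\partial x}\Phi(u(x,t))=0, \tag{1.1}$$

on a periodic grid with $N$ cells of width $\Delta x$. The flux belongs to the class $\mathscr P$ of all nondecreasing functions on $\mathbb R$ with Lipschitz constant at most 1. It need not be convex or smooth, and its derivative may vanish. After scaling, the Buckley-Leverett flux on $[0,1]$ is an example.

For $v\in\mathbb R^N$, with indices taken modulo $N$, we put

$$(Sv)_j=v_{j-1},\qquad D=S-I,\qquad \|v\|_{TV}=\|Dv\|_1 .$$

Scalar functions act on vectors component-wise, and inequalities between vectors or matrices are meant entry-wise. We shall study semi-discretizations of the form

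$$U'=\tau_0^{-1}\,X\,D\Phi(U), \tag{1.2}$$

where $X$ is a diagonal matrix, possibly depending on $U$, with diagonal entries in a given interval $[\alpha,1]$, $0\le\alpha\le1$. First order upwinding is the case $\alpha=1$, $\tau_0=\Delta x$.

To describe schemes of higher accuracy, we define for $0\le\beta\le2$

$$\psi_\beta(\theta)=\max\big(0,\min(\beta,\tfrac23+\tfrac13\theta,2\theta)\big),\qquad V_j(U)=U_j+\tfrac12\psi_\beta\Big(\frac{U_j-U_{j-1}}{U_{j+1}-U_j}\Big)(U_{j+1}-U_j),$$

with $V_j=U_j$ if $U_{j+1}=U_j$. Koren's limiter is $\psi_2$. The map $V$ is continuous, and

$$V_j-U_j\ \text{ lies between $0$ and $U_j-U_{j-1}$, and between $0$ and $\tfrac\beta2(U_{j+1}-U_j)$.} \tag{1.3}$$

The limiter can be applied to the fluxes or to the states:

$$U'=\Delta x^{-1}\,D\,V(\Phi(U)), \tag{1.4.a}$$

$$U'=\Delta x^{-1}\,D\,\Phi(V(U)). \tag{1.4.b}$$

For these schemes we put $\tau_0=\Delta x/\omega$, where $\omega=1$ if $\beta=0$ (first order upwinding) and $\omega=2$ if $\beta>0$. By (1.3), scheme (1.4.a) with $\beta>0$ has the form (1.2) with $\alpha=(2-\beta)/4$. Scheme (1.4.b) with $\beta=2$ is the one used in the Buckley-Leverett experiment of Ferracina & Spijker (2005).

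We identify an $s$-stage Runge-Kutta method with its $(s+1)\times s$ coefficient matrix $K=(\kappa_{il})$, whose last row contains the weights. The method is *explicit* if $\kappa_{il}=0$ for $l\ge i$. It is an *SDIRK method* if $\kappa_{il}=0$ for $l>i$ and all $\kappa_{ii}$ have the same positive value. One step for (1.2), of size $\Delta t=\gamma\tau_0$, leads from $u$ to $y_{s+1}$ via

$$y_i=u+\gamma\sum_{l=1}^s\kappa_{il}\,X_l\,D\Phi(y_l)\qquad(1\le i\le s+1). \tag{1.5}$$

We write $y_{i,j}$ for the components of $y_i$. We are interested in the TVD property and the maximum principle:

$$\|y_{s+1}\|_{TV}\le\|u\|_{TV}, \tag{1.6.a}$$

$$\min_k u_k\le y_{s+1,j}\le\max_k u_k\qquad(1\le j\le N). \tag{1.6.b}$$

**Definition 1.1.** $\Gamma_\alpha(K)$ is the supremum of all $\gamma_0\ge0$ such that (1.5) implies (1.6) whenever $0<\gamma\le\gamma_0$. The implication is required for all $N$, $u\in\mathbb R^N$, $\Phi\in\mathscr P$, and all diagonal $X_1,\dots,X_s$ with diagonal entries in $[\alpha,1]$.

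### 1.2 Kraaijevanger's coefficient and its barriers.

For each of the above schemes, an Euler step with $\Delta t\le\tau_0$ has the form $v\mapsto v+QDv$, with $Q$ diagonal and $0\le Q\le I$. Such a step satisfies (1.6); cf. Harten (1983). The theory of Shu & Osher (1988), in the form given by Ferracina & Spijker (2005, Corollary 2.2, Theorem 2.6), then yields (1.6) for $\gamma\le R(K)$. Here $R(K)$ is the coefficient of Kraaijevanger (1991), also called the SSP coefficient. In particular,

$$R(K)\le\Gamma_\alpha(K)\le\Gamma_1(K).$$

For irreducible methods, $R(K)$ is the best possible coefficient if *all* right-hand sides with a TVD Euler step are admitted; see Ferracina & Spijker (2004).

The coefficient $R(K)$ is subject to two barriers. First, $R(K)>0$ forces the order to be at most 6, and at most 4 for explicit and SDIRK methods; see Kraaijevanger (1991), Ketcheson, Macdonald & Gottlieb (2009). The classical fourth order method has $R(K)=0$. With the help of an additional, downwind operator, its coefficient can be raised to about $0.685$; see Higueras, Ketcheson & Kocsis (2018).

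Second, Ferracina & Spijker (2005) found methods SDIRK$(s,2)$ and SDIRK$(s,3)$, of orders 2 and 3, with $R(K)=2s$ and $R(K)=s-1+\sqrt{s^2-1}$, and conjectured that they are optimal. Kocsis & Németh (2014) proved this for diagonally implicit methods of order 2. Weng, Yu & Zhu (2026) and Gottlieb et al. (2026) recently proved both values optimal among all Runge-Kutta methods.

These are upper bounds for $R(K)$, so they do not restrict $\Gamma_\alpha(K)$.

### 1.3 Earlier work on convective schemes.

Experiments often show the TVD property for larger steps than $R(K)$ predicts; see Ketcheson & Robinson (2005), and the third order results of Ferracina & Spijker (2005, Section 5). For linear problems with constant coefficients, the bound $2s$ can actually be exceeded; see Lóczi & Ketcheson (2014).

The work closest to ours is by Fekete, Ketcheson & Lóczi (2018). They studied positivity of explicit methods for $U_j'=q_j(U,t)(U_{j-1}-U_j)$, with arbitrary bounded $q_j\ge0$. This corresponds to $\alpha=0$ above. They improved on $R(K)$ for various methods of orders 2 and 3. For the classical fourth order method, and for irreducible non-confluent methods with a negative coefficient, they showed that no positive stepsize coefficient exists in their setting.

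The order barrier can also be avoided by limiting procedures designed for non-SSP time stepping; see, e.g., Xu & Sun (2026). In the present paper the Runge-Kutta method is applied without any such modification.

### 1.4 Outline of the rest of the paper.

Our positive results use a fact which is lost when the $q_j$ are treated as arbitrary: *all stages evaluate the same monotone function $\Phi$.*

In Section 2 we prove that $\Gamma_1(K)=1$ for the classical fourth order method.

In Section 3 we give a criterion for $\Gamma_\alpha(K)>0$ which allows negative coefficients. For every $p$ and every $\alpha>0$, it leads to explicit and SDIRK methods of order at least $p$ with $\Gamma_\alpha(K)\ge1/7$.

In Section 4 we show that no method with $K\ge0$ and order at least 2 is TVD for (1.4.b), for all fluxes and data, when $\gamma>2s$. Section 5 lists some open questions.

## 2 The classical fourth order method.

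**Theorem 2.1.** *Let the classical fourth order method be applied to the first order upwind scheme. Then (1.6) holds for all $\Phi\in\mathscr P$, $N$ and $u$ if $0<\Delta t\le\Delta x$. For each $\Delta t>\Delta x$, property (1.6.a) fails for $\Phi(v)=v$ and suitable $u$. Thus $\Gamma_1(K)=1$, whereas $R(K)=0$.*

*Proof.* 1. Let $\gamma\le1$. Since $\gamma\Phi\in\mathscr P$, we may assume $\gamma=1$. With $f_i=\Phi(y_i)$, the method reads

$$y_1=u,\quad y_2=u+\tfrac12Df_1,\quad y_3=u+\tfrac12Df_2,\quad y_4=u+Df_3,$$

$$y_5=u+\tfrac16D(f_1+2f_2+2f_3+f_4).$$

Put $w=Du$ and $g=Df_1$. Each $g_j$ lies between $0$ and $w_j$, so that

$$\|w-g\|_1+\|g\|_1=\|w\|_1. \tag{2.1}$$

We take difference quotients of $\Phi$ between different stages in the same cell. There are diagonal matrices $0\le Q_i\le I$ with

$$f_2-f_1=Q_2(y_2-y_1),\qquad f_3-f_2=Q_3(y_3-y_2),\qquad f_4-f_1=Q_4(y_4-y_1).$$

Since $y_3-y_2=\frac12D(f_2-f_1)$, we obtain $f_i-f_1=P_i\,g$, where

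$$P_2=\tfrac12Q_2,\qquad P_3=(I-\tfrac12Q_3)P_2+\tfrac12Q_3SP_2,\qquad P_4=Q_4(I+SP_3-P_3).$$

Clearly $0\le P_2\le\frac12I$ and $\frac12P_2\le P_3\le P_2+\frac12SP_2$. Hence $I+SP_3-P_3\ge I-P_2\ge0$, and therefore $0\le P_4\le I+SP_3-P_3$.

The matrix $L=\frac16(2P_2+2P_3+P_4)$ is thus nonnegative, and

$$12L\le2I+4P_2+2P_3+2SP_3\le2I+6P_2+SP_2+2SP_3\le5I+6SL.$$

It follows that

$$M=L+S(I+SL-2L)=S+D^2L$$

is nonnegative. All its column sums equal 1, because those of $D$ vanish. From $y_5=u+g+DLg$ we get

$$Dy_5=(w-g)+Mg.$$

In view of (2.1), this proves (1.6.a).

2. For the lower bound in (1.6.b), we may assume, after translations, that $\min_ju_j=0=\Phi(0)$. Then $\Phi(v)$ lies between $0$ and $v$, and $0\le f_1\le u$.

From $y_2\ge u-\frac12f_1\ge0$ we obtain $f_2\ge\frac12f_1$, and also $f_2\le y_2\le u+Sf_2$. Consequently $y_3\ge0$, so that $0\le2f_3\le2u+Sf_2-f_2$. Next, $y_4$ lies between $-f_3$ and $u+Sf_3$, and hence so does $f_4$. These inequalities give

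$$f_1+2f_2+2f_3+f_4\le5u+2Sf_2+Sf_3,$$

and therefore

$$6y_5\ge u+S(f_1+f_3+f_4)\ge0.$$

The upper bound follows on replacing $u$ by $-u$ and $\Phi(v)$ by $-\Phi(-v)$.

3. Let $\gamma>1$ and $\Phi(v)=v$. Then $y_5=\sum_{k=0}^4\rho_kS^ku$, with $\sum_k\rho_k=1$ and $\rho_3=\gamma^3(1-\gamma)/6<0$. Let $u$ consist of five ones followed by five zeros. Then $\|y_5\|_{TV}=2\sum_k|\rho_k|>2=\|u\|_{TV}$. ■

## 3 Methods of arbitrary order.

### 3.1 A criterion and an existence theorem.

In a monotone profile, the upwind flux at a fixed cell boundary varies monotonically in time. This is an instance of the comparison principle for monotone schemes; cf. Crandall & Majda (1980). It suggests that a negative coefficient at an early stage can be compensated by positive coefficients at later stages.

To make this precise, fix $\alpha\in(0,1]$ and a partial order $\preceq$ on $\{1,\dots,s\}$. We define

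$$\mathscr V=\{v\in\mathbb R^s:\ v_i\ge\tfrac12|v_k|\ \text{ whenever }k\preceq i\}.$$

This is a closed convex cone of nonnegative vectors, and it contains $(1,\dots,1)$. We call a row vector $\rho$ *admissible* if

$$\sum_l\rho_l\,\chi_l\,v_l\ge0\qquad\text{for all }v\in\mathscr V,\ \chi\in[\alpha,1]^s.$$

Nonnegative rows are admissible, and so are sums of admissible rows. We write $K_i$ for the $i$-th row of $K$, and $\|K\|=\max_i\sum_l|\kappa_{il}|$. We consider the conditions

$$\kappa_{il}=0\ \text{ unless }l\preceq i\qquad(1\le i\le s), \tag{3.1.a}$$

$$K_i,\quad K_i-K_k,\quad 2K_{s+1}-K_i\ \text{ are admissible}\qquad(1\le i\le s,\ k\preceq i). \tag{3.1.b}$$

**Theorem 3.1.** *Assume (3.1) and $0<\gamma\|K\|\le1/6$. Let $\Phi\in\mathscr P$, and let the $X_l$ be diagonal with diagonal entries in $[\alpha,1]$. Then (1.5) implies (1.6), for arbitrary $u$. Moreover, all stage values lie between $\min_ju_j$ and $\max_ju_j$.*

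**Theorem 3.2.** *Let $p\ge1$ and $0<\alpha\le1$. There exist an explicit method and an SDIRK method, each of classical order at least $p$, with $\Gamma_\alpha(K)\ge1/7$.*

The order in Theorem 3.2 is the order for general systems of differential equations. The methods depend only on $p$ and $\alpha$.

**Remark 3.3.**

(a) Theorem 3.2 applies to (1.4.a) for any fixed $\beta<2$, with one method serving all $\Phi\in\mathscr P$.

(b) It also applies to (1.4.b) with $\beta<2$, provided that $\Phi$ is strictly increasing and that its increments over adjacent intervals of equal length have ratio at most some $\Lambda$. Indeed, by (1.3) the quotient

$$\frac{\Phi(V_{j-1})-\Phi(V_j)}{\Phi(U_{j-1})-\Phi(U_j)}$$

then lies between $(1+\Lambda)^{-k}$ and $1+\Lambda$, where $k\ge0$ is an integer with $2^{-k}\le1-\beta/2$. So (1.2) holds with suitably modified $\tau_0$ and some $\alpha>0$.

The Buckley-Leverett flux is of this kind. Its derivative is comparable to $v(1-v)$ on $[0,1]$ and may be continued periodically. For data in $[0,1]$ the stages stay in $[0,1]$, so the continuation is never evaluated.

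(c) Taking $k$ steps of size $\Delta t/k$ gives a method of the same type and order, with $ks$ stages and $\Gamma_\alpha\ge k/7$. At every order, the attainable stepsize therefore grows at least linearly with the number of stages.

### 3.2 Proof of Theorem 3.1.

We first study a single cell with prescribed inflow $v\in\mathbb R^s$. Let $d\ge0$, $\chi\in[\alpha,1]^s$, and $\varphi\in\mathscr P$ with $\varphi(0)=0$. Consider

$$\xi_i=d+\gamma\sum_{l=1}^s\kappa_{il}\,\chi_l\,\big(v_l-\varphi(\xi_l)\big)\qquad(1\le i\le s+1). \tag{3.2}$$

Since $\gamma\|K\|\le1/6$, the contraction principle gives a unique solution. The outflow $T(v)=(\varphi(\xi_1),\dots,\varphi(\xi_s))$ satisfies $\|T(v)-T(\tilde v)\|_\infty\le\frac15\|v-\tilde v\|_\infty$.

**Lemma 3.4.** *Under the assumptions of Theorem 3.1, let $v\in\mathscr V$. Then $T(v)\in\mathscr V$, and $0\le\xi_i\le4\xi_{s+1}$ for $1\le i\le s$.*

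*Proof.* Put $\eta_i=d+\gamma\sum_l\kappa_{il}\chi_lv_l$. By (3.1.b),

$$0\le\eta_k\le\eta_i\le2\eta_{s+1}\qquad(k\preceq i).$$

Let $m_i=\max_{l\preceq i}|\varphi(\xi_l)|$. For $k\preceq i$, condition (3.1.a) gives $|\xi_k-\eta_k|\le m_i/6$, and hence

$$|\varphi(\xi_k)|\le\varphi(\eta_k)+m_i/6\le\varphi(\eta_i)+m_i/6.$$

Maximizing over $k$, we find $\frac56m_i\le\varphi(\eta_i)\le\eta_i$. Therefore $\varphi(\xi_i)\ge\varphi(\eta_i)-m_i/6\ge\frac23m_i$, which proves $T(v)\in\mathscr V$.

We also have $|\xi_i-\eta_i|\le\eta_i/5$, so that $0\le\xi_i\le\frac{12}5\eta_{s+1}$. Finally,

$$\xi_{s+1}\ge\eta_{s+1}-\tfrac16\max_im_i\ge\tfrac35\eta_{s+1}.\qquad■$$

*Proof of Theorem 3.1.* We denote the diagonal entries of $X_l$ by $\chi_{l,j}$.

1. We begin with the bounds on the range. As in Section 2, it suffices to assume $\min_ju_j=0=\Phi(0)$ and to show that all $y_{i,j}\ge0$.

Put $v^{(j)}=(\Phi(y_{1,j}),\dots,\Phi(y_{s,j}))$. The equations (1.5) for cell $j$ have the form (3.2), with $d=u_j$, $\varphi=\Phi$ and $v=v^{(j-1)}$. Thus $v^{(j)}=T_j(v^{(j-1)})$, where $T_j$ is the outflow map of that cell.

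By periodicity, $v^{(N)}$ is the fixed point of the contraction $T_N\circ\dots\circ T_1$. This contraction maps the closed set $\mathscr V$ into itself. Hence $v^{(N)}$, and then every $v^{(j)}$, belongs to $\mathscr V$. Lemma 3.4 gives $y_{i,j}\ge0$ for $1\le i\le s+1$.

2. We turn to (1.6.a). Put $w=Du$ and $g=D\Phi(u)$, and choose $\sigma_j=\pm1$ such that

$$\|y_{s+1}\|_{TV}=\sum_j\sigma_j(Dy_{s+1})_j.$$

Let $J=\{j:\sigma_{j+1}\ne\sigma_j\}$. If $J$ is empty, the last sum vanishes, so we assume that $J$ is nonempty. We define

$$z_{i,j}=\sigma_j(y_{i,j}-u_j),\qquad E=\sum_j\max(0,-\sigma_jw_j).$$

Summation by parts yields

$$\|y_{s+1}\|_{TV}=\|u\|_{TV}-2\Big(E+\sum_{j\in J}z_{s+1,j}\Big). \tag{3.3}$$

The functions $\varphi_j(t)=\sigma_j[\Phi(u_j+\sigma_jt)-\Phi(u_j)]$ belong to $\mathscr P$ and vanish at $0$. In terms of them, (1.5) becomes

$$z_i=\gamma\sum_l\kappa_{il}X_lG(z_l),\qquad G(x)_j=\sigma_jg_j+\sigma_j\sigma_{j-1}\varphi_{j-1}(x_{j-1})-\varphi_j(x_j). \tag{3.4}$$

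The map $G$ has Lipschitz constant at most 2 in the norm $\|\cdot\|_1$.

3. We compare (3.4) with a system in which negative sources are removed and the coupling is cut after each $j\in J$:

$$\xi_i=\gamma\sum_l\kappa_{il}X_l\tilde G(\xi_l),\qquad \tilde G(x)_j=\max(0,\sigma_jg_j)+\nu_j\,\varphi_{j-1}(x_{j-1})-\varphi_j(x_j). \tag{3.5}$$

Here $\xi_i\in\mathbb R^N$, and $\nu_j=0$ if $j-1\in J$, while $\nu_j=1$ otherwise.

Starting just after an element of $J$, we can solve (3.5) cell by cell. In each cell the equations have the form (3.2), with $d=0$ and, by induction, with inflow in $\mathscr V$. Lemma 3.4 shows that

$$0\le\xi_{l,j}\le4\,\xi_{s+1,j}\qquad\text{for all }l,j.$$

Put $Z=\sum_{j\in J}\xi_{s+1,j}\ge0$. Since $g_j$ lies between $0$ and $w_j$,

$$\|G(\xi_l)-\tilde G(\xi_l)\|_1\le E+\sum_{j\in J}\xi_{l,j}\le E+4Z.$$

Let $\varepsilon=\max_{1\le i\le s+1}\|z_i-\xi_i\|_1$. Subtracting (3.5) from (3.4) gives

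$$\varepsilon\le\tfrac16(2\varepsilon+E+4Z),$$

so that $\varepsilon\le E/4+Z$. Consequently

$$E+\sum_{j\in J}z_{s+1,j}\ge E+Z-\varepsilon\ge0.$$

By (3.3), this proves (1.6.a). ■

### 3.3 Proof of Theorem 3.2.

We perturb a method consisting of $n$ Euler steps, or of $n$ implicit midpoint steps. Its defects in the order conditions are $O(1/n)$. We remove them by giving small weights, of either sign, to a fixed number of auxiliary stages.

1. Let $\mathscr T$ be the set of rooted trees $t$ with $|t|\le p$ vertices. For the one-vertex tree we put $W_i(t)=1$ and $t!=1$. If the root of $t$ carries the subtrees $t_1,\dots,t_r$, we put

$$W_i(t)=\prod_{k=1}^r\sum_l\kappa_{il}W_l(t_k),\qquad t!=|t|\prod_{k=1}^rt_k!\,.$$

A method has order at least $p$ if and only if

$$\sum_l\kappa_{s+1,l}W_l(t)=1/t!\qquad(t\in\mathscr T); \tag{3.6}$$

see Butcher (1987). We need a version of Butcher's result that these conditions are independent, and we include the short argument.

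For a strictly lower triangular $p\times p$ matrix $(a_{il})$, the value $W_p(t)$ is a polynomial in the $a_{il}$. It is a sum over those labellings of the vertices of $t$ in which the root has label $p$ and the labels decrease away from the root. Each labelling contributes the product of the $a_{il}$ over its edges $(i,l)$.

Every $t\in\mathscr T$ has such a labelling with distinct labels. In the resulting monomial no second index is repeated, so the monomial determines the tree. Hence the polynomials $W_p(t)$, $t\in\mathscr T$, are linearly independent.

It follows that the vectors $(W_p(t))_{t\in\mathscr T}$ belonging to finitely many such matrices span $\mathbb R^{\mathscr T}$. We place these matrices along the diagonal of a strictly lower triangular $m\times m$ matrix $A$. Then

$$\big(W_l(t)\big)_{t\in\mathscr T,\ 1\le l\le m}\quad\text{has full row rank.} \tag{3.7}$$

Some maximal minor in (3.7) is thus a nonzero polynomial in the entries of $A$. So (3.7) holds on a dense set of strictly lower triangular $m\times m$ matrices. We fix a matrix $A=(a_{il})$ which satisfies (3.7) as well as the open conditions

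$$0<a_{l+1,l}<a_{l+2,l}<\dots<a_{m,l}\quad(1\le l<m),\qquad\sum_la_{il}<\frac{\alpha}{2(m+1)}\quad(1\le i\le m). \tag{3.8}$$

2. Let $n$ be a large multiple of $m+1$, and $s=m+n$. We call $1,\dots,m$ the *auxiliary* stages and $m+1,\dots,s$ the *main* stages. We split the main stages into consecutive blocks $B_0,\dots,B_m$ of equal size.

Take $\mu=0$ for the explicit method, and $\mu=1/(2n)$ for the SDIRK method. The nonzero entries of $K$ are as follows.

- For an auxiliary stage $i$: $\kappa_{il}=a_{il}$ for $l<i$, and $\kappa_{ii}=\mu$.
- For a main stage $i\in B_k$: $\kappa_{il}=\mu$ for $1\le l\le k$, $\kappa_{il}=1/n$ for $m<l<i$, and $\kappa_{ii}=\mu$.
- In the last row: $\kappa_{s+1,l}=\delta_l$ for $l\le m$, and $\kappa_{s+1,l}=1/n$ for $l>m$.

As $n\to\infty$, the values $W_l(t)$ with $l\le m$ tend to those in (3.7). For the main stages, induction on $|t|$ and comparison of Riemann sums with integrals give

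$$W_{m+k}(t)=\frac{|t|}{t!}\Big(\frac kn\Big)^{|t|-1}+O(1/n),\qquad\text{uniformly for }1\le k\le n.$$

Thus (3.6) takes the form $\sum_{l\le m}\delta_lW_l(t)=O(1/n)$, with right-hand sides independent of the $\delta_l$. By (3.7), it has a solution $\delta_l=O(1/n)$ for large $n$. With this choice the method has order at least $p$, and $\|K\|\le1+O(1/n)$.

3. We define the partial order. The auxiliary stages are ordered among themselves by their indices, and so are the main stages. An auxiliary stage $l$ precedes the stages of $B_k$ precisely when $l\le k$. There are no other relations. Then (3.1.a) holds, and $s$ is the greatest element.

We shall use the following observation, for $0\le k\le m$:

$(\ast)$ *A row $\rho$ is admissible if $\rho_l\ge0$ for $l>k$, $\rho_l\ge1/n$ for $l\in B_k$, and $\sum_{l\le k}\max(0,-\rho_l)\le\alpha/(2m+2)$.*

To see this, let $v\in\mathscr V$ and $\bar v=\max(0,v_1,\dots,v_k)$. On $B_k$ we have $v_l\ge\bar v/2$. So this block contributes at least $\alpha\bar v/(2m+2)$ to $\sum_l\rho_l\chi_lv_l$, which outweighs the negative terms.

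4. We verify (3.1.b) for large $n$. The rows $K_1,\dots,K_s$ are nonnegative. So are the differences $K_{i+1}-K_i$ of consecutive main rows. By (3.8), the same holds for consecutive auxiliary rows, once $\mu\le a_{l+1,l}$ for all $l<m$.

Let $i$ be an auxiliary stage and $r$ the first stage of $B_i$. The row $K_r-K_i$ has entry $0$ at position $i$. Its negative entries occur only at positions $l<i$, where they are at least $-a_{il}$. By (3.8) and $(\ast)$ with $k=i-1$, it is admissible. Every other difference $K_i-K_k$ with $k\preceq i$ is a sum of differences already treated.

The row $2K_{s+1}-K_s$ has entries $2\delta_l-\mu=O(1/n)$ at the auxiliary stages, and entries at least $1/n$ at the main stages. By $(\ast)$ with $k=m$, it is admissible for large $n$. Adding $K_s-K_i$, we see that $2K_{s+1}-K_i$ is admissible for every $i\le s$.

Finally, $\|K\|\le7/6$ for large $n$, so that Theorem 3.1 applies for $0<\gamma\le1/7$. ■

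## 4 The stepsize barrier for methods with nonnegative coefficients.

Theorem 2.1 shows that $R(K)$ can underestimate the TVD stepsize even when $K\ge0$. One might therefore hope to improve on SDIRK$(s,2)$ for the scheme on which it was tested. The following theorem excludes this for all nonnegative methods, including fully implicit ones and those with $R(K)=0$. We write

$$b_l=\kappa_{s+1,l},\qquad c_i=\sum_l\kappa_{il},\qquad \Phi_*(v)=\max(0,\min(v,1)).$$

**Theorem 4.1.** *Let $K\ge0$ have $s$ stages and order at least 2. Apply it to (1.4.b), with $0\le\beta\le2$, $\Phi=\Phi_*$ and $\Delta t=\gamma\tau_0$. Suppose that $\gamma>2/\sum_lb_l^2$, which holds in particular if $\gamma>2s$. Then there is a vector $u\in\mathbb R^9$ for which the stage equations are solvable and every solution satisfies $\|y_{s+1}\|_{TV}>\|u\|_{TV}$.*

Thus, among nonnegative methods of order at least 2, the largest TVD stepsize for (1.4.b) that is valid for all fluxes in $\mathscr P$ and all data equals $2s\,\tau_0$. In the same sense, the coefficient $s-1+\sqrt{s^2-1}$ of SDIRK$(s,3)$ can be improved by at most $3-\sqrt3$.

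Since $R(K)>0$ implies $K\ge0$, the theorem also contains the bound $R(K)\le2s$ of Weng, Yu & Zhu (2026) and Gottlieb et al. (2026). Those authors derive it from the variance inequality of Aldous & Shepp (1987), which is not needed here. Our proof rests on the following lemma.

**Lemma 4.2.** *Let $K\ge0$ be of any order, and put $\bar b_k=\sum_{l:\,c_l\le c_k}b_l$. If $\gamma(\bar b_k-c_k)>1$ for some $k\le s$, then the conclusion of Theorem 4.1 holds.*

*Proof.* 1. For large $H$, take

$$u=\big(-H,-H,-H,\ 0,\ 0,\ (1+\gamma c_k)/\omega,\ H,H,H\big),$$

so that $\|u\|_{TV}=4H$. The functions $F_j=\Phi_*(V_{j-1})-\Phi_*(V_j)$ are continuous and bounded by 1. The stage equations are therefore solvable, by Brouwer's theorem, and every solution satisfies $|y_{i,j}-u_j|\le\gamma\|K\|$.

Fix a solution. Statements about $U_j,V_j,F_j$ below refer to each of the stages $U=y_1,\dots,y_s$. By (1.3), for large $H$ we have $V_1,V_2,V_3<0$ and $V_7,V_8>1$. Hence $F_2=F_8=0$.

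2. We show that $F_5=0$ as well. Since $F_4=-\Phi_*(V_4)\le0$ and $K\ge0$, we have $U_4\le0$. If $U_5\ge U_4$, then $V_4\le U_5\le V_5$, and otherwise $V_4\le0$. In both cases $F_5\le0$, so $U_5\le0$.

It follows that $V_4\le0$, $F_4=0$ and $U_4=0$. Then (1.3) gives $V_5\le U_5\le0$. So $F_5=0$, and $U_5=V_5=0$.

3. The limiter argument in cell 6 is $U_6/(U_7-U_6)$, which is arbitrarily close to $0$ for large $H$. Hence $V_6=\omega U_6$ if $U_6\ge0$, and $V_6=U_6$ otherwise. In both cases $\Phi_*(V_6)=\Phi_*(\omega U_6)$. The values $\eta_i=\omega\,y_{i,6}$ thus satisfy

$$\eta_i=1+\gamma c_k-\gamma\sum_l\kappa_{il}\,\Phi_*(\eta_l)\qquad(1\le i\le s+1).$$

If $c_i\le c_k$, this gives $\eta_i\ge1$, so that $\Phi_*(\eta_i)=1$. Therefore

$$\eta_{s+1}\le1+\gamma c_k-\gamma\bar b_k<0.$$

The components of $y_{s+1}$ with indices $2,5,6,8$ are $-H,\ 0,\ \eta_{s+1}/\omega,\ H$. Hence $\|y_{s+1}\|_{TV}\ge4H+2|\eta_{s+1}|/\omega>4H$. ■

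*Proof of Theorem 4.1.* We have $\sum_kb_k=1$ and $\sum_kb_kc_k=\frac12$. Of any two indices, at least one has an abscissa not exceeding that of the other. Therefore

$$\sum_kb_k(\bar b_k-c_k)\ge\tfrac12\Big(1+\sum_kb_k^2\Big)-\tfrac12=\tfrac12\sum_kb_k^2\ge\frac1{2s}.$$

So $\bar b_k-c_k\ge\frac12\sum_lb_l^2$ for some $k$, and Lemma 4.2 applies. ■

**Remark 4.3.**

(a) The corners of $\Phi_*$ are inessential. The solutions are bounded, and each of them violates (1.6.a) strictly. By compactness, the conclusion persists for all fluxes that are uniformly close enough to $\Phi_*$. These include smooth, strictly increasing members of $\mathscr P$.

(b) For SDIRK$(s,3)$, Lemma 4.2 with $k=1$ gives failure when $\gamma>1/(1/s-\kappa_{11})$. Table 1 compares this bound with the thresholds that Ferracina & Spijker (2005) observed for one Buckley-Leverett problem, divided by their observed Euler threshold. The observed values exceed the bound, so they cannot hold for all fluxes and data.

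| | $s=2$ | $s=3$ | $s=4$ |
|---|---|---|---|
| $R(K)$ | 2.73 | 4.83 | 6.87 |
| bound from Lemma 4.2 | 3.46 | 5.35 | 7.28 |
| observed | 3.68 | 5.44 | 7.36 |

Table 1: Stepsize coefficients of SDIRK$(s,3)$ for Koren's scheme.

## 5 Open questions and final remarks.

Theorem 3.2 is an existence result. Its methods have very many stages, and we do not claim that they are efficient. It would be useful to know the least number of stages of an explicit fifth order method with $\Gamma_1(K)>0$. Conditions (3.1) involve only $K$ and the chosen partial order, so they could serve as constraints in a numerical search like General Procedure III of Ferracina & Spijker (2005).

Three restrictions in our results lead to further questions.

1. Theorem 4.1 assumes $K\ge0$. Can a second order method with negative coefficients have $\Gamma_1(K)>2s$?
2. Theorem 3.2 does not cover Koren's original value $\beta=2$, for which $\alpha=0$. Is there an order barrier for that particular scheme?
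3. The proofs in Sections 2 and 3 use that all waves travel in one direction. Do these results extend to the Godunov or Engquist-Osher scheme for a convex flux with a sonic point?
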